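\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\theequation{\thesection.\arabic{equation}}
\def\no{\noindent}
\def\mW{\mathcal{W}}
\def\mM{\mathcal{M}}
\def\mF{\mathcal{F}}
\def\mH{\mathcal{H}}
\def\mL{\mathcal{L}}
\def\mT{\mathcal{T}}
\def\mX{\mathcal{X}}
\def\eps{\varepsilon}
\newcommand{\sect}[2]{\bigskip\setcounter{section}{#1}\setcounter{equation}{0}\no{\bf #1. #2}\par\medskip\no}
\newcommand{\subs}[1]{\medskip\no{\bf #1}\par\medskip\no}

\begin{document}

\begin{center}
{\large\bf Nonparametric Double Robustness When the Reference Survey\\ Has Only a Bounded Design Effect}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule

{\small
\begin{quotation}
\no
We estimate a finite population mean from a non-probability sample and an independent reference survey, assuming of the survey design only a variance bound for the Horvitz--Thompson estimator. We take the population size as known, participation as independent with probabilities of a common known order, and responses as independent with bounded means and fourth moments. We construct an estimator that is root-$n$ consistent if either the inverse propensity score lies in a given class with a finite sup-norm entropy integral, or the regression function lies in a given kernel ball, such as a Sobolev ball of smoothness above half the dimension. The other model may be wrong in any way. Under a normal approximation for the design and further conditions on the variances, one confidence interval is valid in both cases. We also show that the two models cannot be treated symmetrically. When the expected overlap of the samples is bounded, a minimax lower bound holds for every design with few possible samples, and it matches our upper bound for polynomial entropies beyond the root-$n$ range. In particular, root-$n$ estimation can be possible under Bernoulli sampling and impossible under a design with the same first and second order inclusion probabilities.

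\vspace{0.3cm}

\no
KEY WORDS \ Design-based inference, inclusion probability, mass imputation, metric entropy, minimax rate, non-probability sample, variance estimation.
\end{quotation}
}

\hrule

\sect{1}{INTRODUCTION}
Volunteer panels supply responses quickly and cheaply, but their participation probabilities are unknown. A common remedy is to borrow covariate information from an existing probability survey. The analyst does not choose the design of that survey, and usually knows little about it beyond the weights and a method for computing variances.

Chen, Li and Wu (2020) gave a theory suited to this situation. Their Theorem 2 states that a doubly robust estimator is consistent if either a logistic propensity model or a parametric outcome model is correct, and gives its asymptotic variance when the logistic model is correct. Both samples are non-vanishing fractions of the population. Apart from bounds on the weights, the reference design is required only to estimate population means at the root-$n$ rate.

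Later work has enlarged the working models. Yang, Kim and Song (2020) treated sparse models with variable selection. Seaman et al.\ (2025) allowed general learners, provided that the product of the two estimation errors is $o(n^{-1/2})$. Their proofs cover simple random sampling of clusters, and designs that are symmetric within a few groups of clusters. For independent and identically distributed data, the product condition has itself been weakened: by Hirshberg and Wager (2021) for convex outcome classes, by Wang and Shah (2024) for sparse propensity models, and by Gu et al.\ (2026) and Gu (2026) for general function classes. Hu and Simchi-Levi (2026) proved that Gu's bound is sharp in the partial linear model. These refinements use the fact that the sample from the target population is accurate for a whole class of functions simultaneously. A variance bound for a survey design gives accuracy for only one function at a time.

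This paper determines how much of the nonparametric theory can be recovered from a variance bound. Under Assumptions {\bf A1}--{\bf A3} of Section 2, which include bounded regression functions and propensity scores of a common order, we obtain three results.

\begin{itemize}
\item[(1)] Both parametric models of Chen, Li and Wu can be made nonparametric (Theorem 1). The propensity model may be any class with a finite sup-norm entropy integral, and the outcome model any kernel ball in the sense of (\ref{kernel}). If either is correct, the error is $O_p(n^{-1/2})$, where $n$ is the smaller sample size. The sampling fractions and the ratio of the sample sizes are unrestricted, and the samples need not be linked. Larger propensity classes receive an explicit rate.
\item[(2)] If the design also admits the usual normal approximation and variance estimator, one studentized statistic is asymptotically normal under either model (Theorem 2). The variance must not degenerate, and under the outcome model we need $n/N\to0$ or a constant error variance. Neither case requires consistent estimation of the other nuisance function.
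\item[(3)] When the expected overlap of the samples is bounded, the rate for larger propensity classes is sharp for polynomial entropies, and the kernel condition cannot be replaced by an entropy condition (Theorem 3 and Corollary 1). Under some designs with the second order inclusion probabilities of Bernoulli sampling, no estimator attains the product rate that Bernoulli sampling itself allows, even if both models are correct.
\end{itemize}

Section 2 gives the setting and describes the earlier ideas that we use. Section 3 constructs the estimator, Section 4 treats variance estimation, and Section 5 gives the lower bound. Limitations are collected in Section 6, and all proofs are in the Appendix.

\sect{2}{SAMPLING ASSUMPTIONS AND WORKING MODELS}
All limits are taken along arbitrary sequences of populations and designs that satisfy the stated conditions with fixed constants. The results are therefore uniform over such populations and designs.

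\subs{2.1 Basic Setting}
The population is $U=\{1,\ldots,N\}$, with $N$ known. Unit $i$ has a fixed covariate $x_i\in\mX$ and a response $y_i=m_i+\eps_i$. The target is $\mu_y=N^{-1}\sum_U y_i$. We observe $(x_i,y_i)$ on the non-probability sample $A$, and $(x_i,d_i)$ on the reference sample $B$, where $d_i=1/P(i\in B)$. For $z\in\mathbb R^N$ put
\[
\bar z=\frac1N\sum_U z_i,\qquad \|z\|_U^2=\frac1N\sum_U z_i^2,\qquad \ell(z)=\frac1N\sum_B d_iz_i ,
\]
and let $V_B(z)$ be the design variance of $\ell(z)$. A function $f$ on $\mX$ is identified with the vector of values $f_i=f(x_i)$. Fix a constant $\kappa\ge4$.

\begin{itemize}
\item[{\bf A1}] The $m_i$ lie in $[0,1]$. The $\eps_i$ are independent, with mean zero, variance $\sigma_i^2$ and $E\eps_i^4\le1$. Units enter $A$ independently, with probabilities $\pi_i$. The errors, $A$ and $B$ are mutually independent.
\item[{\bf A2}] For a known integer $n_A$, we have $n_A/N\le\pi_i\le\kappa n_A/N$ for all $i$.
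\item[{\bf A3}] For a known integer $n_B$, we have $V_B(z)\le\kappa\|z\|_U^2/n_B$ for all $z\in\mathbb R^N$.
\end{itemize}

We let $n=\min(n_A,n_B)\to\infty$. Other known bounds in {\bf A1} reduce to these by a change of location and scale. Fixed bounded responses are covered by taking $\eps_i=0$.

Assumption {\bf A3} is what we mean by a bounded design effect. It is a uniform version of Condition C4 of Chen, Li and Wu, and it involves only first and second order inclusion probabilities. If $d_i\le N/n_B$, it holds for Poisson sampling. By the Sen--Yates--Grundy formula it then also holds for every fixed-size design whose inclusion indicators are nonpositively correlated.

\subs{2.2 The Two Working Models}
Write $\omega_i=n_A/(N\pi_i)\in[0,1]$ for the scaled inverse propensity score. The {\em propensity model} is a class $\mW$ of functions $\mX\to[0,1]$, and it is correct if $\omega\in\mW$. We say that $\mW$ has {\em entropy bounds} $1\ge e_0\ge e_1\ge\cdots$ if, for each $j$, there is a set $\mW_j$ of at most $2^{2^j}$ functions $\mX\to[0,1]$ that approximates every member of $\mW$ within $e_j$ in the supremum norm. The class may change with $N$. A finite entropy integral corresponds to a fixed sequence with
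\begin{equation}
\sum_j 2^{j/2}e_j<\infty. \label{dudley}
\end{equation}
This holds for the logistic model with finitely many bounded covariates and bounded slopes. It also holds for H\"older balls of smoothness $s>d/2$ on $[0,1]^d$, where $e_j=O(2^{-js/d})$.

The {\em outcome model} is a class $\mM$ of functions $\mX\to[0,1]$, and it is correct if $m\in\mM$. We always assume that it lies in a kernel ball:
\begin{equation}
\mM\subset\Big\{\sum_{k\ge1}\beta_k\psi_k:\ \sum_k\beta_k^2\le1\Big\},\qquad
\sup_x\sum_{k>L}\psi_k(x)^2\le\lambda_L\quad(L\ge0), \label{kernel}
\end{equation}
for a fixed sequence of finite numbers $\lambda_L\downarrow0$. Taking scaled trigonometric functions for the $\psi_k$ covers Sobolev balls of smoothness $s>d/2$ on a cube. It thus covers linear, logistic and other smooth parametric regressions with bounded covariates and coefficients.

\subs{2.3 Earlier Ideas Used in the Construction}
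Kim et al.\ (2022), building on H\'ebert-Johnson et al.\ (2018), showed that mass imputation competes with propensity weighting if the residuals are nearly uncorrelated with every candidate weight function. Such a predictor can be trained without the reference sample, which is why it is useful under {\bf A3}. We train it by an online method, as in Haghtalab, Jordan and Zhao (2023). The updates combine the multiplicative rule of Cesa-Bianchi, Mansour and Stoltz (2007) with the quadratic factor of Catoni (2012).

Our weights use kernel balancing; see Wong and Chan (2018), Hirshberg and Wager (2021) and, for non-probability samples, Wang, Mao and Kim (2022). Adjusting preliminary weights as little as possible subject to localized balance constraints is the device of Gu (2026). The preliminary weights minimize the loss used by Chernozhukov, Newey and Singh (2022). Training units receive weight one, as in Raj (1956).

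\sect{3}{A DOUBLY ROBUST PROCEDURE FOR GENERAL DESIGNS}
Assign the units of $A$ independently to sets $T_1,T_2,T_3$ with probabilities $p,p,1-2p$. Put $T=T_1\cup T_2$ and $n_T=pn_A$. The reference sample is never split. Define
\[
\langle z,z'\rangle_3=\frac1{|A|}\sum_{T_3}z_iz_i',\qquad \|z\|_3^2=\langle z,z\rangle_3,\qquad \|z\|_A^2=\frac1{|A|}\sum_Az_i^2 .
\]
Let $j_0$ be the largest integer with $2^{2^{j_0}}\le n^{1/4}$, so that $2^{j_0}\asymp\log n$. Let $j_*$ be the largest integer with $2^{j_*}\le n_T$. Truncation to $[a,b]$ is written $[\,\cdot\,]_a^b$.

\subs{3.1 The Imputation Function}
Let $\varphi_0:\mX\to[0,1]$ be any regression estimate computed from $T_1$, and let $\delta\le1$ be a sequence with $\|\varphi_0-m\|_U=O_p(\delta)$. The value $\delta=1$ is always admissible.

For $j_0\le j\le j_*$, let $\mH_j$ be the set of differences of two members of $\mW_{j_0}\cup\cdots\cup\mW_j$. The {\em moves} of level $j$ are the functions
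\[
u=[sh]_{-1}^1,\qquad h\in\mH_j,\quad s=\pm k(2^j/n_T)^{1/2},\quad k=1,\ldots,n .
\]
Divide a total weight $1/(n2^j)$ equally among them. Add the move $u=0$ with weight one, and denote these initial weights by $w_0(u)$.

Put $T_2$ in random order $i_1,\ldots,i_\tau$. At step $t$, with $i=i_t$, set
\begin{gather*}
\varphi_t=\Big[\varphi_{t-1}+\frac{\sum_uw_{t-1}(u)\,u}{\sum_uw_{t-1}(u)}\Big]_0^1,\qquad
z_t(u)=\frac{u_i\{y_i-\varphi_{t-1}(x_i)\}-u_i^2}{10},\\
w_t(u)=w_{t-1}(u)\{1+z_t(u)+z_t(u)^2\}.
\end{gather*}
The imputation function is $\varphi=\tau^{-1}\sum_{t=1}^\tau\varphi_{t-1}$. It depends only on the data in $T$.

\subs{3.2 The Weights}
For $\gamma\in[0,1]^{T_3}$ define
\[
c_i(\gamma)=\frac{N\gamma_i/n_A-2p}{1-2p}\ \ (i\in T_3),\qquad c_i(\gamma)=1\ \ (i\in T),\qquad c_i(\gamma)=0\ \ (i\notin A).
\]
For $\gamma=\omega$, the first expression is $1/P(i\in T_3\mid i\notin T)$. The imbalance of a function $h$ is
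\[
\Lambda_\gamma(h)=\frac1N\sum_Ac_i(\gamma)h_i-\ell(h).
\]
Choose a radius $r\to0$. Put $\chi^2=\inf_L\{(L+1)r^2+\lambda_L\}$, which tends to zero, and $\zeta=(\chi/n)^{1/2}$. Define
\[
\mL=\{f-\varphi:\ f\in\mM,\ \|f-\varphi\|_3\le r\},\qquad
\Gamma=\{\gamma\in[0,1]^{T_3}:\ |\Lambda_\gamma(h)|\le\zeta\ \mbox{ for all }h\in\mL\}.
\]
The set $\Gamma$ is closed and convex. Let $\tilde g$ minimize
\begin{equation}
\frac1{n_A}\sum_Ag_i^2-2\ell(g) \label{loss}
\end{equation}
over the convex hull of $\mW_{j_0}$, and put $\theta=e_{j_0}+n^{-1/6}$. The weights $\hat\gamma$ are chosen as follows.

\begin{itemize}
\item[(i)] If some $g\in\mW$ has $\|g-\tilde g\|_A\le\theta$ and its restriction to $T_3$ lies in $\Gamma$, let $\hat\gamma$ be such a $g$.
\item[(ii)] Otherwise let $\hat\gamma$ be the projection of $\tilde g$ on $\Gamma$ in the norm $\|\cdot\|_3$.
\end{itemize}

All choices are taken to be measurable and do not use the responses in $T_3$. The probability that $\Gamma$ or one of the $T_k$ is empty tends to zero, and any definition may be used on that event.

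\subs{3.3 The Estimator}
We estimate $\mu_y$ by
\begin{equation}
\hat\mu=\frac1N\sum_Bd_i\varphi(x_i)+\frac1N\sum_Ac_i(\hat\gamma)\{y_i-\varphi(x_i)\}. \label{est}
\end{equation}
Its error under the propensity model is governed by
\begin{equation}
\rho=\min_{j_0\le J\le j_*}\Big\{n_T^{-1/2}\sum_{j=j_0}^J2^{j/2}e_j+\delta e_J\Big\}. \label{rho}
\end{equation}
Conditions {\bf C1} and {\bf C2} in the Appendix concern only the tuning constants $p$ and $r$, and they can always be met.

\medskip

\no{\bf Theorem 1.} {\em Assume {\bf A1}--{\bf A3}, {\bf C1}, {\bf C2} and (\ref{kernel}).
\begin{itemize}
\item[(a)] If $m\in\mM$ and $\delta=o(r)$, then $\hat\mu-\mu_y=O_p(n^{-1/2})$.
\item[(b)] If $\omega\in\mW$, then $\hat\mu-\mu_y=O_p(n^{-1/2}+\rho)$.
\item[(c)] Suppose that (\ref{dudley}) holds. Let $\varphi_0$ be the least squares fit over the pointwise closure of $\mM$, and take
\[
p=\max\Big(\frac1{\log n},\ \sum_{j\ge j_0}2^{j/2}e_j\Big),\qquad r=p^{1/4}.
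\]
Then {\bf C1} and {\bf C2} hold for large $n$, $\rho=o(n^{-1/2})$, and one may take $\delta=o(r)$ when $m\in\mM$. Hence $\hat\mu-\mu_y=O_p(n^{-1/2})$ if either model is correct.
\end{itemize}}

The entropy of $\mW$ is charged in (\ref{rho}) to the training part of the non-probability sample. For the purpose of fitting $\mW$, the reference survey has to be accurate for only the $n^{1/4}$ or fewer functions in $\mW_{j_0}$, and Chebyshev's inequality suffices for that.

\sect{4}{VARIANCE ESTIMATION}
Let $v_B(z)$ be the variance estimator supplied with the reference survey. Write $\hat c_i=c_i(\hat\gamma)$ and $\hat\sigma^2=|T_3|^{-1}\sum_{T_3}(y_i-\varphi_i)^2$, and define
\begin{equation}
v=\frac1{N^2}\sum_{T_3}\hat c_i(\hat c_i-1)(y_i-\varphi_i)^2+\frac{\hat\sigma^2}{N^2}\Big(N-\sum_A\hat c_i\Big)+v_B(\varphi). \label{v}
\end{equation}
The middle term is a correction of the type proposed by Kim and Haziza (2014). Condition {\bf C3} in the Appendix says that $\ell(z)$ is asymptotically normal, and $v_B(z)$ consistent, for bounded nonrandom $z$.

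\medskip

\no{\bf Theorem 2.} {\em Assume {\bf A1}--{\bf A3}, {\bf C1}--{\bf C3}, (\ref{kernel}) and $e_{j_0}\to0$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $m\in\mM$, $\delta=o(r)$, and either $n/N\to0$ or all $\sigma_i^2$ are equal;
\item[(b)] $\omega\in\mW$ and $\rho=o(n^{-1/2})$.
\end{itemize}
If $nv$ is positive and bounded away from zero in probability, then $v^{-1/2}(\hat\mu-\mu_y)$ converges in distribution to $N(0,1)$.}

\medskip

In the setting of Theorem 1(c), the requirements on $e_{j_0}$, $\delta$ and $\rho$ are automatic. The interval $\hat\mu\pm1.96\,v^{1/2}$ can then be used without knowing which model is correct.

\sect{5}{LOWER BOUNDS}
Call two designs {\em twins} if they have the same first and second order inclusion probabilities. Twins give the same Horvitz--Thompson variance for every variable, so both satisfy {\bf A3} or neither does. Every design has a twin with at most $N^2$ possible samples. Indeed, its vector of inclusion probabilities is a convex combination of points in dimension $N(N+1)/2$, one for each sample, and Carath\'eodory's theorem applies (Wynn, 1977). We call such a design a {\em small twin}.

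\medskip

\no{\bf Theorem 3.} {\em There are $c,C>0$, depending only on $\kappa$, with the following property. Let $n_A\le N/4$, and let the design of $B$ have at most $S$ possible samples and satisfy $n_AE|B|\le\kappa N$. Let $1\ge e_0\ge e_1\ge\cdots\ge0$, and let $j_1\le J$ be integers with $C\log(2S)\le2^{j_1}$ and $2^J\le n_A$. Suppose that
\[
\rho_*=n_A^{-1/2}\sum_{j=j_1}^J2^{j/2}e_j\ \ge\ CN^{-1/2}.
\]
Then there are a covariate space, a class $\mW$ with entropy bounds $(e_j)$, and a class $\mF$ of at most $2^{2^J}$ regression functions, such that every estimator $\tilde\mu$ satisfies
\[
P\big(|\tilde\mu-\mu_y|\ge c\rho_*\big)\ge1/4
\]
for some population with binary responses, $m\in\mF$ and $\omega\in\mW$, for which {\bf A1} and {\bf A2} hold. The estimator may use both classes, the full design and the labels of the sampled units.}

\medskip

For constant $p$, least squares over $\mF$ has $\delta\asymp(2^J/n_A)^{1/2}$. The expression minimized in (\ref{rho}) is then of the order of $\rho_*$, apart from the levels below $j_1$. The next result records the main consequences.

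\medskip

\no{\bf Corollary 1.} {\em Assume {\bf A1} and {\bf A2}, with binary responses, $n_A=n_B=n$ and $n^2\le N\le n^K$ for a fixed $K$. Let $k\le n$ and $k/\log N\to\infty$. In (a) and (b), the design is a small twin of any design that satisfies {\bf A3} and $E|B|\le\kappa n$.
\begin{itemize}
\item[(a)] Let $0\le\beta<1/2$. Suppose that $\omega$ lies in a known class with entropy bounds $2^{-\beta j}$, and $m$ in a known class of at most $\exp(k)$ functions. The minimax rate in probability, for the least favorable such classes, is $n^{-1/2}k^{1/2-\beta}$, and (\ref{est}) attains it.
\item[(b)] For each $\alpha>0$ there are outcome classes with entropy bounds $2^{-\alpha j}$ over which, with propensity scores restricted only by {\bf A2}, no estimator has a rate faster than $n^{-\alpha/(1+2\alpha)}$.
\item[(c)] Suppose that $m$ and $\omega$ each lie in a known class of at most $\exp(k)$ functions. Under Bernoulli sampling of $B$ with probability $n/N$, the rate $n^{-1/2}+k/n$ is attainable. Under a small twin of that design there are such classes for which no estimator has a rate faster than $(k/n)^{1/2}$.
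\end{itemize}}

Part (b) shows the asymmetry. Condition (\ref{dudley}) gives the root-$n$ rate when imposed on the propensity model, but not when imposed on the outcome model. The upper bound in (c) is the familiar product rate of Chernozhukov et al.\ (2018), included for comparison. It is $O(n^{-1/2})$ for $k\le n^{1/2}$, whereas the twin loses a factor $k^{1/2}$. In the hard populations for (c), the outcome model is linear and the propensity model is logistic, both in a single binary covariate whose index is unknown.

The idea of the proof is that the covariate responsible for the selection bias has different means in $A$ and $B$. If the design has few possible samples, each of them can be unrepresentative for many irrelevant covariates, although any one covariate is rarely affected. The relevant covariate cannot then be picked out. The covariates in these populations are related to the sampling frame, so there is no conflict with uniform limit theorems for independent superpopulation draws (Han and Wellner, 2021).

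\sect{6}{ADDITIONAL REMARKS}
Our working models are much larger than those of Chen, Li and Wu, and we do not restrict the sampling fractions. The two sets of regularity conditions are nevertheless not nested. We need a known $N$, a known order of magnitude for the propensity scores, bounded means and fourth moments, and a variance bound for every variable. The design must also be independent of the errors $\eps_i$. Under the propensity model this is no restriction for bounded responses, which may be treated as fixed.

Theorem 3 requires the expected overlap $|A\cap B|$ to be bounded, so it does not apply when both sampling fractions stay positive. Small overlap is common in practice: samples of 9,301 and 80,075 adults from the United States, as in the application of Chen, Li and Wu, would share about three people under equal probabilities. We have not determined the minimax rate for growing overlap. The lower bound concerns least favorable classes, and particular classes may be easier, as Theorem 1(a) shows.

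The procedure works with nets of $\mW$ and is computationally expensive for large classes. We make no claim about its performance in small samples.

\bigskip

\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}

\no{\bf APPENDIX}

\subs{A.1 \ Regularity Conditions}
The first two conditions concern tuning. The third is used only in Theorem 2.

\begin{itemize}
\item[{\bf C1}] $1/\log n\le p\le1/4$ and $n_T/N\to0$.
\item[{\bf C2}] $r\to0$ and $n_T/N+n^{-1/2}=o(r^2)$.
\item[{\bf C3}] Uniformly over nonrandom $z\in[0,1]^N$, the bounded Lipschitz distance between the law of $n_B^{1/2}\{\ell(z)-\bar z\}$ and $N(0,n_BV_B(z))$ tends to zero, and $n_B\{v_B(z)-V_B(z)\}\to0$ in probability.
\end{itemize}

We write $a\lesssim b$ for an inequality up to a constant factor. With probability tending to one, $|A|\asymp|T_3|\asymp n_A$ and $|T_1|\asymp\tau\asymp n_T$. We use these facts without further comment.

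Let $\mT$ denote the training information: the sets $T_1,T_2$, their responses, and the randomization used to build $\varphi$. Given $\mT$, the $c_i(\omega)$ are independent with mean one and variance $O(N/n_A)$. They are independent of $B$ and of the errors outside $T$. By {\bf A3}, every $\mT$-measurable $h$ therefore satisfies
\begin{equation}
E\{\Lambda_\omega(h)^2\mid\mT\}\lesssim\|h\|_U^2/n. \label{var}
\end{equation}
With $\nu=|A|/\{(1-2p)n_A\}\asymp1$, we also have
\begin{equation}
\Lambda_\gamma(h)=\Lambda_\omega(h)+\nu\langle\gamma-\omega,h\rangle_3. \label{shift}
\end{equation}

\subs{A.2 \ Two Lemmas}
Both lemmas assume {\bf A1}--{\bf A3}, {\bf C1}, {\bf C2} and (\ref{kernel}). Neither assumes that a working model is correct.

\medskip

\no{\bf Lemma 1.} {\em We have $\|\varphi-m\|_3=O_p(\delta+n^{-1/2})$. There is also a random variable $Z=O_p(1)$ such that, for all $j_0\le j\le j_*$ and $h\in\mH_j$,}
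\begin{equation}
|\langle h,m-\varphi\rangle_3|\le Z\,(2^j/n_T)^{1/2}\,(\|h\|_A+n^{-1}). \label{cal}
\end{equation}

\no{\em Proof.} Condition on $A$, $T_1$, $\varphi_0$ and $\tau$. Let $S_t=A\setminus(T_1\cup\{i_1,\ldots,i_{t-1}\})$, and let ${\rm av}_t$ denote the average over $S_t$. Given the first $t-1$ steps, $i_t$ is uniform on $S_t$, and $T_3$ is a uniformly distributed subset of $S_t$ of fixed size. Both $\varphi_{t-1}$ and $\varphi_t$ are determined by those steps.

Put $D_t=m-\varphi_{t-1}$. Integrating over the error of unit $i_t$ gives $Ez_t=(uD_t-u^2)/10$ and $Ez_t^2\le u^2/20$, with all functions evaluated at that unit. Here we used $|D_t-u|\le2$ and $\sigma_i^2\le1$. Hence
\begin{equation}
E(z_t+z_t^2)\le\frac{D_t^2-(D_t-u)^2}{20},\qquad E(z_t-z_t^2)\ge\frac{uD_t-\frac32u^2}{10}. \label{two}
\end{equation}

{\em Accuracy.} Let $W_t=\sum_uw_t(u)$. Then $W_0\le1+1/n$, and $W_t\ge1$ because of the zero move. By convexity, and because truncation moves a value closer to $m_i$, the $w_{t-1}$-weighted average of $(D_t-u)^2$ is at least $D_{t+1}^2$. The first part of (\ref{two}) and $\log x\le x-1$ give
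\[
E\log(W_t/W_{t-1})\le E\,{\rm av}_t(D_t^2-D_{t+1}^2)/20=(R_{t-1}-R_t)/20,
\]
where $R_t=E\{|T_3|^{-1}\sum_{T_3}(m-\varphi_t)^2\}$. Summing over the steps yields
\[
R_t\le R_0+20/n,\qquad E\log W_\tau\le2 .
\]
The quantity $R_0$ is the average of $(m-\varphi_0)^2$ over $A\setminus T_1$. Given $T_1$ and $\varphi_0$, a unit outside $T_1$ belongs to $A$ with probability at most $\kappa n_A/N$. Thus $R_0=O_p(\delta^2)$, and the first assertion follows by convexity.

{\em Proof of (\ref{cal}).} By the second part of (\ref{two}),
\[
M(u)=\prod_{t\le\tau}\{1-z_t(u)+z_t(u)^2\}\exp\Big\{\tfrac1{10}{\rm av}_t\big(uD_t-\tfrac32u^2\big)\Big\}
\]
is the final value of a positive supermartingale that starts at one. So $\bar M=\sum_uw_0(u)M(u)$ has mean at most two. Since $(1-z+z^2)(1+z+z^2)\ge1$, every move satisfies
\begin{equation}
\frac1{10}\sum_{t\le\tau}{\rm av}_t\big(uD_t-\tfrac32u^2\big)\le\log\frac{M(u)w_\tau(u)}{w_0(u)}\le\log(\bar MW_\tau)+2\log\frac1{w_0(u)}. \label{stream}
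\end{equation}

We now pass from $S_t$ to $T_3$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). As $|uD_t|\le1$, it follows that
\[
Y_t=\sum_uw_0(u)\exp\Big\{\sum_{T_3}uD_t-|T_3|\,{\rm av}_t(uD_t+u^2)\Big\}
\]
has mean at most two. For every move,
\[
\sum_{T_3}uD_t\le|T_3|\,{\rm av}_t(uD_t+u^2)+\log\{1/w_0(u)\}+Y_t .
\]
Average this over $t$ and apply (\ref{stream}). We have ${\rm av}_tu^2\le|T_3|^{-1}\sum_Au^2$, and $\log\{1/w_0(u)\}\lesssim2^j+\log n\lesssim2^j$ at level $j$. Hence there is a single $Z'=O_p(1)$ such that, for all $j$ and all moves of level $j$,
\[
\langle u,m-\varphi\rangle_3\lesssim\|u\|_A^2+Z'2^j/n_T .
\]
For $u=[sh]_{-1}^1$, both $u^2$ and $|sh-u|$ are at most $s^2h^2$. Using the two signs of $s$ gives
\[
|\langle h,m-\varphi\rangle_3|\lesssim(2^j/n_T)^{1/2}\big(k\|h\|_A^2+Z'/k\big),\qquad k=1,\ldots,n.
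\]
Since $\|h\|_A\le1$, the choice $k=\min(n,\lceil1/\|h\|_A\rceil)$ proves (\ref{cal}). \hfill$\Box$

\medskip

\no{\bf Lemma 2.} {\em Let $g^*$ be the $\|\cdot\|_A$-projection of $\omega$ on the convex hull of $\mW_{j_0}$.
\begin{itemize}
\item[(a)] $\|\tilde g-g^*\|_A=o_p(n^{-1/6})$.
\item[(b)] $\sup_{\mL}\|h\|_U=O_p(r)$ and $\sup_{\mL}|\Lambda_\omega(h)|=o_p(\zeta)$, where an empty supremum is zero. In particular, $P(\omega\in\Gamma)\to1$.
\item[(c)] If $e_{j_0}\to0$, then $\|\hat\gamma-\gamma^0\|_3=o_p(1)$ for some $\gamma^0\in[0,1]^{T_3}$ that depends only on $\mT$ and $A$.
\end{itemize}}

\no{\em Proof.} (a) Put $G(g)=n_A^{-1}\sum_A\omega_ig_i-\ell(g)$. Up to a term free of $g$, the criterion (\ref{loss}) equals $n_A^{-1}\sum_A(g_i-\omega_i)^2+2G(g)$. For a fixed bounded $g$, the variable $G(g)$ has mean zero and variance $O(1/n)$. As $G$ is linear and $|\mW_{j_0}|\le n^{1/4}$, the supremum of $|G|$ over the convex hull is $O_p(n^{-3/8})$. The projection inequality now gives
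\[
\|\tilde g-g^*\|_A^2\le\|\tilde g-\omega\|_A^2-\|g^*-\omega\|_A^2=O_p(n^{-3/8})=o_p(n^{-1/3}).
\]

(b) Let $\Psi_i=(\varphi(x_i),\psi_1(x_i),\psi_2(x_i),\ldots)$, a sequence of bounded Euclidean norm. Each $h\in\mL$ has the form $h_i=b^\top\Psi_i$ with $|b|^2\le2$. Put $\Sigma=N^{-1}\sum_U\Psi_i\Psi_i^\top$. Given $\mT$, the operator $N^{-1}\sum_Ac_i(\omega)\Psi_i\Psi_i^\top$ has mean $\Sigma$ and mean squared Hilbert--Schmidt error $O(1/n_A)$. Uniformly over $\mL$, therefore,
\[
\|h\|_U^2=b^\top\Sigma b\lesssim\|h\|_3^2+|T|/N+O_p(n_A^{-1/2})=O_p(r^2).
\]
Write $\Lambda_\omega(h)=b^\top X$, where $X=\Lambda_\omega(\Psi)$. By (\ref{var}), $E(XX^\top\mid\mT)\lesssim\Sigma/n$ as quadratic forms. By the Cauchy--Schwarz inequality,
\[
(b^\top X)^2\le b^\top(\Sigma+r^2I)b\cdot X^\top(\Sigma+r^2I)^{-1}X .
\]
The first factor is $O_p(r^2)$ uniformly over $\mL$. The second has conditional mean $\lesssim n^{-1}{\rm tr}\{\Sigma(\Sigma+r^2I)^{-1}\}$. The eigenvalues of $\Sigma$ after the largest $L+1$ sum to at most $\lambda_L$, because the largest $L+1$ sum to at least the first $L+1$ diagonal entries. So the trace is at most $L+1+\lambda_L/r^2$. Hence $\sup_\mL|\Lambda_\omega(h)|=O_p(\chi n^{-1/2})=o_p(\zeta)$.

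(c) Define
\[
\Gamma^0=\{\gamma\in[0,1]^{T_3}:\ \nu|\langle\gamma-\omega,h\rangle_3|\le\zeta\ \mbox{ for all }h\in\mL\},
\]
and let $\gamma^0$ be the projection of $g^*$ on $\Gamma^0$. It depends only on $\mT$ and $A$. Put $\eta=\sup_\mL|\Lambda_\omega(h)|/\zeta=o_p(1)$. When $\eta\le1$, (\ref{shift}) shows that the map $\gamma\mapsto\omega+(1-\eta)(\gamma-\omega)$ sends $\Gamma$ into $\Gamma^0$ and $\Gamma^0$ into $\Gamma$. It moves each point by at most $\eta$.

Let $\gamma^1$ be the projection of $g^*$ on $\Gamma$. The two projection inequalities give
\[
\langle g^*-\gamma^1,\gamma^0-\gamma^1\rangle_3\le\eta,\qquad\langle g^*-\gamma^0,\gamma^1-\gamma^0\rangle_3\le\eta .
\]
Adding them gives $\|\gamma^1-\gamma^0\|_3^2\le2\eta$. The projection of $\tilde g$ on $\Gamma$ is within $\|\tilde g-g^*\|_3=o_p(1)$ of $\gamma^1$. Under rule (ii) it equals $\hat\gamma$. Under rule (i), both it and $\hat\gamma$ are within $\theta$ of $\tilde g$, and $\theta\to0$. \hfill$\Box$

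\subs{A.3 \ Proof of Theorem 1}
Rearranging (\ref{est}) gives two exact identities:
\begin{align}
\hat\mu-\mu_y&=\frac1N\sum_{U\setminus T}(\hat c_i-1)\eps_i+\{\ell(m)-\bar m\}+\Lambda_{\hat\gamma}(m-\varphi), \label{idM}\\
\hat\mu-\mu_y&=\frac1N\sum_{U\setminus T}\{c_i(\omega)-1\}(y_i-\varphi_i)+\{\ell(\varphi)-\bar\varphi\}+\nu\langle\hat\gamma-\omega,y-\varphi\rangle_3. \label{idW}
\end{align}

(a) The $\hat c_i$ are determined by $(\mT,A,B)$. Given these, the errors outside $T$ are independent and centered. The first term of (\ref{idM}) thus has conditional variance $O_p(1/n_A)$. The second is $O_p(n_B^{-1/2})$ by {\bf A3}. By Lemma 1, $m-\varphi\in\mL$ with probability tending to one. By Lemma 2(b), the same is true of $\hat\gamma\in\Gamma$. The third term is then at most $\zeta=o(n^{-1/2})$ in absolute value.

(b) Given $\mT$, the first two terms of (\ref{idW}) are centered, with variances $O(1/n_A)$ and $O(1/n_B)$. Since $\|g^*-\omega\|_A\le e_{j_0}$, Lemma 2 shows that $\omega$ is a candidate in rule (i) with probability tending to one. On that event $\hat\gamma$ is some $g\in\mW$ with $\|g-\omega\|_A\le2\theta$. Conditioning on $(\mT,A,B)$ gives
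\[
\langle\hat\gamma-\omega,\eps\rangle_3=O_p(\theta n_A^{-1/2}).
\]

Let $g^{(j)},\omega^{(j)}\in\mW_j$ approximate $g$ and $\omega$ within $e_j$, and let $J$ attain the minimum in (\ref{rho}). Then
\[
g-\omega=(g^{(j_0)}-\omega^{(j_0)})+\sum_{j=j_0+1}^J\big\{(g^{(j)}-g^{(j-1)})-(\omega^{(j)}-\omega^{(j-1)})\big\}+(g-g^{(J)})-(\omega-\omega^{(J)}).
\]
The first difference lies in $\mH_{j_0}$ and has $\|\cdot\|_A$-norm at most $4\theta$. The two differences at level $j$ lie in $\mH_j$ and have norm at most $2e_{j-1}$. Apply (\ref{cal}) to all of these, and the Cauchy--Schwarz inequality to the last two terms. This gives
\[
|\langle g-\omega,m-\varphi\rangle_3|\lesssim Z\Big\{n_T^{-1/2}\Big(2^{j_0/2}n^{-1/6}+\sum_{j=j_0}^J2^{j/2}e_j\Big)+\frac1n\Big\}+e_J\|m-\varphi\|_3 .
\]
Using Lemma 1, $2^{j_0}\asymp\log n$ and $n_T\ge n/\log n$, we conclude that
\begin{equation}
\nu\langle\hat\gamma-\omega,y-\varphi\rangle_3=O_p(\rho+e_{j_0}n^{-1/2})+o_p(n^{-1/2}). \label{rem}
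\end{equation}
This proves (b).

(c) Since $j_0\to\infty$, we have $p\to0$. Also $n_T/N\le p$, so {\bf C1} and {\bf C2} hold. Taking $J=j_*$ in (\ref{rho}) gives
\[
\rho\lesssim n_T^{-1/2}\sum_{j\ge j_0}2^{j/2}e_j\le(p/n_A)^{1/2}=o(n^{-1/2}).
\]
The ball in (\ref{kernel}) is compact under pointwise convergence, so $\varphi_0$ exists and lies in it. If $m\in\mM$, least squares gives
\[
\sum_{T_1}(\varphi_0-m)^2\le4\,\Big|\sum_{T_1}\eps_i\,(\psi_k(x_i))_{k\ge1}\Big|=O_p(n_T^{1/2}).
\]
The Hilbert--Schmidt comparison in the proof of Lemma 2(b), applied to the $\psi_k$ with weights $1/(p\pi_i)$ on $T_1$, gives $\|\varphi_0-m\|_U^2=O_p(n_T^{-1/2})$. So we may take $\delta=n_T^{-1/4}=o(r)$. \hfill$\Box$

\subs{A.4 \ Proof of Theorem 2}
In each case we show that, up to $o_p(n^{-1/2})$, the error is a sum of two conditionally independent terms whose total conditional variance $V$ satisfies $n(v-V)=o_p(1)$.

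{\em Case (a).} The last term of (\ref{idM}) is $o_p(n^{-1/2})$. Put $c_i^0=c_i(\gamma^0)$. By Lemma 2(c), replacing $\hat c_i$ by $c_i^0$ changes the first term by a centered quantity with variance $o_p(1/n_A)$ given $(\mT,A,B)$.

Now condition on $(\mT,A)$. The term $N^{-1}\sum_{U\setminus T}(c_i^0-1)\eps_i$ is independent of $\ell(m)-\bar m$. Its summands are independent and centered, and their fourth moments sum to $O_p(n_A^{-3})$. Its variance is
\[
V_1=\frac1{N^2}\sum_{T_3}c_i^0(c_i^0-1)\sigma_i^2+\frac1{N^2}\sum_U(1-c_i^0)\sigma_i^2 .
\]
Put $V=V_1+V_B(m)$, and compare it with (\ref{v}) term by term.

The weights are $O(N/n_A)$, and $\|\hat\gamma-\gamma^0\|_3$ and $\|\varphi-m\|_3$ are $o_p(1)$. By the Cauchy--Schwarz and Chebyshev inequalities and $E\eps_i^4\le1$, the first terms of $v$ and $V_1$ differ by $o_p(1/n_A)$. The second terms are both $O_p(1/N)$, which is negligible if $n/N\to0$. If instead $\sigma_i^2=\sigma^2$, then $\hat\sigma^2-\sigma^2=o_p(1)$ and $N^{-1}\sum_A(\hat c_i-c_i^0)=o_p(1)$, so they differ by $o_p(1/N)$. Finally, $\varphi$ is independent of $B$, and $\|\varphi-m\|_U=o_p(1)$ by Lemma 2(b). Hence {\bf C3} and {\bf A3} give $v_B(\varphi)=V_B(m)+o_p(1/n_B)$.

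{\em Case (b).} By (\ref{rem}), the last term of (\ref{idW}) is $o_p(n^{-1/2})$. Condition on $\mT$. The first two terms are independent. The first is a sum of independent centered variables whose fourth moments sum to $O(n_A^{-3})$. Let $V_1$ be its variance, and put $V=V_1+V_B(\varphi)$. The statistic
\[
\frac1{N^2}\sum_{T_3}c_i(\omega)\{c_i(\omega)-1\}(y_i-\varphi_i)^2
\]
has conditional mean $V_1$ and conditional variance $O(n_A^{-3})$. Since $\|\hat\gamma-\omega\|_3=o_p(1)$, it differs from the first term of $v$ by $o_p(1/n_A)$. The second term of $v$ is $o_p(1/N)$, because $N^{-1}\sum_A\hat c_i=1+o_p(1)$. The third is $V_B(\varphi)+o_p(1/n_B)$ by {\bf C3}.

In both cases, Lyapunov's theorem and {\bf C3} show that the conditional law of $n^{1/2}$ times the two leading terms is within $o_p(1)$ of $N(0,nV)$ in bounded Lipschitz distance. The variable $V$ is fixed by the conditioning, $nV=O_p(1)$, and $n(v-V)=o_p(1)$. So $nV$ is bounded away from zero in probability, and Slutsky's theorem completes the proof. \hfill$\Box$

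\subs{A.5 \ Proof of Theorem 3}
We compare two random populations by the standard second moment method. Perturbing both nuisance functions along a common hidden direction is also standard; see Hu and Simchi-Levi (2026). The additional ingredient is a family of decoy covariates tied to the possible samples.

{\em The classes.} Let $c_0>0$ be small, depending on $\kappa$. For $j_1\le j\le J$ put
\[
M_j=2^{2^{j-2}},\qquad a_j=c_0(2^j/n_A)^{1/2},\qquad b_j=c_0(e_j-e_{j+1})\ \ (j<J),\qquad b_J=c_0e_J .
\]
Then $\sum a_j\le4c_0\le1/4$ and $\sum b_j\le c_0$. A covariate consists of signs $x^{j,l}\in\{-1,1\}$, for $j_1\le j\le J$ and $1\le l\le M_j$. For an index vector $L=(l_j)$ define
\[
u_L(x)=\sum_ja_jx^{j,l_j},\qquad q_L(x)=\prod_j(1+b_jx^{j,l_j}).
\]
Let $\mF$ consist of $1/2$ and the functions $1/2+u_L$. Let $\mW$ consist of $1/2$ and the functions $q_L/2$. Members of $\mW$ take values in $[1/4,1]$, so they define propensity scores that satisfy {\bf A2}.

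There are at most $2^{2^{j-1}}$ choices of the indices up to level $j$. Dropping the factors above level $j$ changes $q_L/2$ by at most $\sum_{j'>j}b_{j'}\le e_j$. Thus $\mW$ has entropy bounds $(e_j)$, and both classes have at most $2^{2^J}$ members. Summation by parts gives
\begin{equation}
\Delta:=\sum_ja_jb_j\ge c_0^2(1-2^{-1/2})\rho_*, \label{sep}
\end{equation}
and clearly $\Delta\le c_0$.

{\em The populations.} Call $(x_i^{j,l})_{i\in U}$ a column of level $j$. A {\em decoy} column is generated by choosing one of the possible samples uniformly, and then drawing independent signs with mean $b_j$ on that sample and mean zero elsewhere. A {\em planted} column has independent signs with mean $b_j$ on all of $U$. Columns are generated independently of each other and of the sample $B$ that is actually drawn.

Under $H_0$, all columns are decoys and $m=\omega=1/2$. Under $H_1$, the vector $L$ is uniform, the columns $(j,l_j)$ are planted, the rest are decoys, $m=1/2+u_L$ and $\omega=q_L/2$. Responses are Bernoulli with means $m_i$. With $\pi_0=2n_A/N$, the propensity scores are $\pi_0$ under $H_0$ and $\pi_0/q_L(x_i)$ under $H_1$.

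Marginally, the $y_i$ are independent, with mean $1/2$ under $H_0$ and $1/2+\Delta$ under $H_1$. For $C$ large, (\ref{sep}) and Chebyshev's inequality show that $\mu_y$ is within $\Delta/4$ of its mean with probability at least $0.95$ under each hypothesis.

{\em Removing the effect of overlap.} Define $H_1'$ like $H_1$, except that units in $B$ participate with probability $\pi_0$. The planted signs of a unit have density $q_L$ with respect to the uniform law. So $E|\pi_i-\pi_0|$ is $\pi_0$ times the uniform average of $|1-q_L|$. Coupling the participation indicators shows that $H_1$ and $H_1'$ differ in total variation by at most
\[
E|B|\,\pi_0\{\exp(c_0)-1\}\le2\kappa\{\exp(c_0)-1\}\le0.1 .
\]
Under both $H_0$ and $H_1'$, the set $A$ is a Bernoulli sample with probability $\pi_0$, independent of $B$. With probability at least $0.9$ we have $|A|\le4n_A$ and $|A\cap B|\le40\kappa$. Fix such $A$ and $B$.

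{\em The second moment.} Let $P_j$ be the law of independent signs on $A\cup B$, with mean $b_j$ on $B$ and mean zero on $A\setminus B$. Under $H_1'$ the observed parts of the planted columns are independent with laws $P_j$, because selection with probability $\pi_0/q_L$ cancels the density $q_L$ on $A\setminus B$. Let $Q_j$ be the law of the observed part of a decoy column. A decoy chooses the sample $B$ with probability at least $1/S$, so
\begin{equation}
dP_j/dQ_j\le S. \label{dom}
\end{equation}
Given $L$, the likelihood ratio of the data under $H_1'$ against $H_0$ is
\[
\mathcal R_L=\prod_j\frac{dP_j}{dQ_j}(x^{j,l_j})\prod_{i\in A}\{1+2(2y_i-1)u_L(x_i)\}.
\]
For two index vectors let $I=\{j:l_j=l_j'\}$. Integrate over the responses, and apply (\ref{dom}) once at each level in $I$. This gives
\[
E_0(\mathcal R_L\mathcal R_{L'})\le S^{|I|}\,E\prod_{i\in A}\{1+4u_L(x_i)u_{L'}(x_i)\},
\]
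where on the right the distinct columns involved are independent with laws $P_j$. Under that law the units are independent. The mean of $u_Lu_{L'}$ equals $\sum_Ia_j^2$ on $A\setminus B$, and is at most $\Delta^2+\sum_Ia_j^2$ on $A\cap B$. For independent uniform $L$ and $L'$, the events $j\in I$ are independent with probabilities $1/M_j$. Therefore
\[
E_0\{(E_L\mathcal R_L)^2\}\le\exp(160\kappa c_0^2)\prod_{j=j_1}^J\Big\{1+\frac{S\exp(16c_0^22^j)}{M_j}\Big\}.
\]
We have $\log M_j=2^j(\log2)/4$ and $\log S\le2^j/C$. For $c_0$ small and $C$ large, each fraction is at most $\exp(-2^j/10)$, and the right side is at most $1.16$. The conditional total variation distance is then at most $\frac12(0.16)^{1/2}=0.2$.

{\em Conclusion.} The laws of the data under $H_0$ and $H_1$ differ in total variation by at most $0.4$. The test that selects $H_1$ when $\tilde\mu>1/2+\Delta/2$ thus has error probabilities that sum to at least $0.6$. So the two probabilities of the event $|\tilde\mu-\mu_y|\ge\Delta/4$ sum to at least $0.5$, and one of them is at least $1/4$. That probability is an average over fixed populations of the required kind, so one of these attains the bound. The theorem follows from (\ref{sep}). \hfill$\Box$

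\subs{A.6 \ Proof of Corollary 1}
{\em Lower bounds.} Apply Theorem 3 with $S=N^2$ and $j_1=J$. For (a), take $2^J\le k<2^{J+1}$ and $e_j=2^{-\beta j}$. For (c), take the same $J$ and $e_j=1$, and recall that both constructed classes have at most $2^{2^J}\le\exp(k)$ members.

For (b), take $e_j=1$ and $2^J\le n^{1/(1+2\alpha)}<2^{J+1}$. Every member of $\mF$ is within $(2^J/n)^{1/2}\le2^{-\alpha J}$ of the constant $1/2$, and $|\mF|\le2^{2^J}$. So $\mF$ has entropy bounds $2^{-\alpha j}$. In all three cases $2^J/\log N\to\infty$ and $\rho_*\ge n^{-1/2}$, so the hypotheses of the theorem hold for large $n$.

{\em Upper bounds.} Take $p=1/4$, and let $A'$ be $A$ or $T_1$. Consider any fixed collection of at most $2\exp(k)$ vectors $h\in[-1,1]^N$. By Bernstein's inequality and a union bound, with probability tending to one they all satisfy
\begin{equation}
\Big|\frac1n\sum_{A'}h_i\eps_i\Big|\lesssim\Big(\frac kn\Big)^{1/2}\|h\|_U+\frac kn,\qquad
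\frac1n\sum_{A'}h_i^2+\frac kn\asymp\|h\|_U^2+\frac kn . \label{bern}
\end{equation}
The least squares fit $\hat f$ over the finite outcome class satisfies $\sum_{A'}(\hat f-m)^2\le2\sum_{A'}(\hat f-m)\eps$. Hence $\|\hat f-m\|_U^2=O_p(k/n)$.

For (a), use the fit on $T_1$ as $\varphi_0$, and take $\mM=\{0\}$. Then $\delta=(k/n)^{1/2}$, and a choice $2^J\asymp k$ in (\ref{rho}) gives $\rho\lesssim n^{-1/2}k^{1/2-\beta}$. Theorem 1(b) applies.

For (c), use the fit on $A$, and let $\hat g$ minimize (\ref{loss}) over the finite propensity class. Under Bernoulli sampling, the first bound in (\ref{bern}) also holds for the functional $G(h)$ in the proof of Lemma 2. Since $n^{-1}\sum_A(\hat g-\omega)^2\le2|G(\hat g-\omega)|$, we get $\|\hat g-\omega\|_U^2=O_p(k/n)$. The estimator $\ell(\hat f)+n^{-1}\sum_A\hat g_i(y_i-\hat f_i)$ equals
\[
\Big\{\ell(m)+\frac1n\sum_A\omega_i\eps_i\Big\}+G(m-\hat f)+\frac1n\sum_A(\hat g_i-\omega_i)(\eps_i+m_i-\hat f_i).
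\]
The term in braces is $\mu_y+O_p(n^{-1/2})$. The remaining terms are $O_p(k/n)$, by these bounds and the Cauchy--Schwarz inequality. \hfill$\Box$

\bigskip

\no{\bf REFERENCES}

\medskip

\begingroup
\parindent 0pt
\everypar{\hangindent1em}

Catoni, O. (2012), ``Challenging the Empirical Mean and Empirical Variance: A Deviation Study,'' {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48, 1148--1185.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007), ``Improved Second-Order Bounds for Prediction with Expert Advice,'' {\em Machine Learning}, 66, 321--352.

Chen, Y., Li, P., and Wu, C. (2020), ``Doubly Robust Inference with Nonprobability Survey Samples,'' {\em Journal of the American Statistical Association}, 115, 2011--2021. Theorem and condition numbers refer to the arXiv version of May 2018.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018), ``Double/Debiased Machine Learning for Treatment and Structural Parameters,'' {\em The Econometrics Journal}, 21, C1--C68.

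Chernozhukov, V., Newey, W.K., and Singh, R. (2022), ``Automatic Debiased Machine Learning of Causal and Structural Effects,'' {\em Econometrica}, 90, 967--1027.

Gu, Y. (2026), ``Optimal Use of a Black-Box Learner in Semiparametric Estimation,'' arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026), ``Optimally Taming Biases in Black-Box Models for Efficient Semiparametric Estimation,'' arXiv:2606.06368.

Haghtalab, N., Jordan, M.I., and Zhao, E. (2023), ``A Unifying Perspective on Multi-Calibration: Game Dynamics for Multi-Objective Learning,'' {\em Advances in Neural Information Processing Systems}, 36.

Han, Q., and Wellner, J.A. (2021), ``Complex Sampling Designs: Uniform Limit Theorems and Applications,'' {\em The Annals of Statistics}, 49, 459--485.

H\'ebert-Johnson, U., Kim, M.P., Reingold, O., and Rothblum, G. (2018), ``Multicalibration: Calibration for the (Computationally-Identifiable) Masses,'' {\em Proceedings of Machine Learning Research}, 80, 1939--1948.

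Hirshberg, D.A., and Wager, S. (2021), ``Augmented Minimax Linear Estimation,'' {\em The Annals of Statistics}, 49, 3206--3227.

Hoeffding, W. (1963), ``Probability Inequalities for Sums of Bounded Random Variables,'' {\em Journal of the American Statistical Association}, 58, 13--30.

Hu, H., and Simchi-Levi, D. (2026), ``Sharp Structure-Agnostic Minimax Risk for Partial Linear Models,'' arXiv:2609.07997.

Kim, J.K., and Haziza, D. (2014), ``Doubly Robust Inference with Missing Data in Survey Sampling,'' {\em Statistica Sinica}, 24, 375--394.

Kim, M.P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022), ``Universal Adaptability: Target-Independent Inference That Competes with Propensity Scoring,'' {\em Proceedings of the National Academy of Sciences}, 119, e2108097119.

Raj, D. (1956), ``Some Estimators in Sampling with Varying Probabilities without Replacement,'' {\em Journal of the American Statistical Association}, 51, 269--284.

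Seaman, S.R., Nyberg, T., Copas, A., and Presanis, A.M. (2025), ``Debiased Machine Learning for Combining Probability and Nonprobability Survey Data,'' arXiv:2508.08948.

Wang, Y., and Shah, R.D. (2024), ``Debiased Inverse Propensity Score Weighting for Estimation of Average Treatment Effects with High-Dimensional Confounders,'' {\em The Annals of Statistics}, 52; arXiv:2011.08661.

Wang, Z., Mao, X., and Kim, J.K. (2022), ``Functional Calibration under Non-Probability Survey Sampling,'' preprint.

Wong, R.K.W., and Chan, K.C.G. (2018), ``Kernel-Based Covariate Functional Balancing for Observational Studies,'' {\em Biometrika}, 105, 199--213.

Wynn, H.P. (1977), ``Convex Sets of Finite Population Plans,'' {\em The Annals of Statistics}, 5, 414--418.

Yang, S., Kim, J.K., and Song, R. (2020), ``Doubly Robust Inference When Combining Probability and Non-Probability Samples with High Dimensional Data,'' {\em Journal of the Royal Statistical Society, Series B}, 82, 445--465.

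\endgroup

\end{document}
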